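\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{cite}
\usepackage{enumitem}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Gaussian Noise under Pure Differential Privacy:\\ A Sharp Threshold, with Applications to Distribution Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Functional approximation methods release a cumulative distribution function (CDF) by adding noise to its coefficients in a function space. Gaussian noise suits this purpose, but it never gives pure differential privacy. We determine when this obstacle can be removed by changing the noise only on an event of probability $\delta$. For any linear statistic with values in a Hilbert space, let $\tau_\delta$ be the mean of the top $\delta$ fraction of the range of the associated Gaussian process. We construct an $(\epsilon,0)$-private mechanism within total variation $\delta$ of the Gaussian mechanism of scale $\tau_\delta/\epsilon$. We also prove that, on large datasets, every mechanism with this property needs scale $(1-o(1))\tau_\delta/\epsilon$, as $\tau_\delta$ grows relative to the $\ell_2$ sensitivity. The distance from the Gaussian mechanism to pure privacy therefore drops from one to zero at the Gaussian width of the sensitivity set. For a univariate CDF the Gaussian process is Brownian motion, and in $d$ variables its expected range is $O(\sqrt d)$. Any number of orthonormal coefficients of an empirical CDF can thus be released under pure privacy with noise $O(\sqrt d/(n\epsilon))$ on each. We give an exact sampler and derive oracle inequalities for sparse approximation and orthogonal matching pursuit over arbitrary non-orthogonal dictionaries.
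\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{cumulative} distribution function (CDF) records the quantiles and tail probabilities of a population and, in several variables, the dependence between them. This makes it a natural summary to publish under differential privacy (DP)~\cite{DMNS}. Tao and Sarwate~\cite{TS} proposed to regard the empirical CDF (eCDF) as an element of $L^2$, to expand it in polynomials or in atoms chosen from a dictionary, and to perturb the coefficients. Summaries of this kind are compact and can be combined across sites or over time.

Their study shows a mismatch that is common in the subject. Their error bound for polynomial projection assumes Gaussian noise, which gives only approximate DP, while their comparisons between methods are made under pure DP. In the pure setting, their sensitivity bound grows with the number of coefficients, and their matching pursuit divides the budget among its iterations. A richer function space then means more noise on every coefficient. Gaussian noise on orthonormal coefficients has no such defect, because the $\ell_2$ sensitivity stays bounded as functions are added. It also places the analyst in the Gaussian sequence model, where model selection, sparse approximation and inference are well understood.

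Existing pure mechanisms do not offer this model. The $K$-norm mechanism and its refinements~\cite{HT,BDKT,NTZ} minimize a specified loss up to factors polylogarithmic in the dimension, using noise that is in general far from Gaussian. Nikolov~\cite{Nik} bounds the error of a pure mechanism by a Gaussian width, at the slow rate $(n\epsilon)^{-1/2}$. Fitzsimons~\cite{Fit} and Zou~\cite{Zou} attain the optimal worst-case rate for many counting queries. Generic conversions from approximate to pure DP require $\log(1/\delta)$ to be at least of the order of the output dimension~\cite{LWMW}. In infinite dimensions, the Gaussian process mechanism~\cite{HRW} is only approximately private, elliptical noise cannot be purely private~\cite{RA}, and Laplace processes need an $\ell_1$-type sensitivity bound~\cite{LR}.

We therefore ask how far the Gaussian mechanism is from being purely private. That is, at which noise scales is there an $(\epsilon,0)$-DP mechanism whose output coincides with the Gaussian one except with probability $\delta$? Such a mechanism inherits every high-probability guarantee of the Gaussian mechanism, for every loss and every later analysis. Here $\delta$ is a failure probability for utility and has no role in the privacy guarantee. To our knowledge, the required scale has not been determined before.

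This work makes the following contributions.
\begin{itemize}
\item We show that it suffices to take
\begin{equation}\label{eq:intro}
\sigma=\frac{w+\Delta\sqrt{2\log(1/\delta)}}{\epsilon},
\end{equation}
where $\Delta$ is the $\ell_2$ sensitivity and $w$ is the Gaussian width of the sensitivity set. This is essentially the usual calibration for approximate DP with $w$ added, and it holds in infinite dimensions. It follows from a finer calibration $\sigma=\tau_\delta/\epsilon$ (Theorem~\ref{thm:upper}).
\item We prove a converse for all mechanisms, additive or not (Theorem~\ref{thm:lower}). For every linear statistic, $\epsilon\le1$ and $\delta\le1/4$, the least scale $\sigma^*$ that works at all sample sizes satisfies
\[
\tau_\delta-11\,\tau_\delta^{1/3}\Delta^{2/3}\le\epsilon\sigma^*\le\tau_\delta
\]
(Theorem~\ref{thm:sharp}). In particular, there is a sharp threshold at $\sigma=w/\epsilon$, and no scale works when $w=\infty$.
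\item For CDFs in $d$ variables we have $w=O(\sqrt d)$ for every function space and reference measure, and $w<1.6$ when $d=1$. The noise per coefficient is thus independent of the number of coefficients (Theorem~\ref{thm:proj}). We also give an exact sampler (Theorem~\ref{thm:sampler}).
\item We obtain pure DP oracle inequalities with leading constant one for arbitrary dictionaries in any dimension (Theorem~\ref{thm:dict}). Guarantees for non-orthogonal dictionaries and for several variables were left open in~\cite{TS}.
\end{itemize}

Several ingredients come from earlier work. Envelopes of densities are used to enforce pure DP in~\cite{BCSZ,Fit}. Our bound on the mass of the envelope is a penalized form of the McMullen--Vitale inequality for the Wills functional~\cite{McM,Vit}; for the approach through log-concavity, see~\cite{AHY}. Our converse first averages over datasets, in the spirit of the reduction to additive noise in~\cite{BDKT}. It then combines a decoder with group privacy, as do the lower bounds for counting on trees and continual counting in~\cite{GKKMW,BDL,HL}. The sampler is a sparse relative of Laplace input smoothing~\cite{Zou}.

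\section{Background}

\subsection{Differential Privacy}

A dataset is a tuple $D=(x_1,\dots,x_n)\in\mathcal X^n$. Two datasets are neighbors if they differ in one entry.

\begin{definition}[Pure DP~\cite{DMNS}]
A mechanism $M$ is $\epsilon$-DP if $\P(M(D)\in A)\le e^\epsilon\,\P(M(D')\in A)$ for all neighbors $D,D'$ and all measurable sets $A$.
\end{definition}

Post-processing preserves this property. For datasets differing in $k$ entries, it holds with $k\epsilon$ in place of $\epsilon$.

We consider linear statistics
\[
f(D)=\sum_{k=1}^n g(x_k),
\]
where $g$ maps $\mathcal X$ into a separable Hilbert space. We identify this space with $\R^m$ or $\ell^2$ by an orthonormal basis, and write $\|\cdot\|$ for its norm. The sensitivity set and the $\ell_2$ sensitivity are
\[
V=\{g(x)-g(x'):x,x'\in\mathcal X\},\qquad \Delta=\sup_{v\in V}\|v\|.
\]
We assume $0<\Delta<\infty$. The Gaussian mechanism~\cite{DR} releases $f(D)+\sigma G$, where $G$ has independent standard normal coordinates. In infinite dimensions its output lies in $\R^{\mathbb N}$.

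\begin{definition}[Distance to Pure DP]
Let
\[
\delta^*(\sigma,\epsilon)=\sup_{n}\,\inf_{M}\,\sup_{D\in\mathcal X^n}\TV\big(M(D),\,f(D)+\sigma G\big),
\]
where $M$ ranges over all $\epsilon$-DP mechanisms on $\mathcal X^n$ and $\TV$ is total variation distance. Let $\sigma^*(\epsilon,\delta)=\inf\{\sigma>0:\delta^*(\sigma,\epsilon)\le\delta\}$.
\end{definition}

Adding independent Gaussian noise is post-processing, so $\delta^*$ is non-increasing in $\sigma$.

\subsection{Gaussian Processes}

For $v\in\ell^2$, the series $\ip vG$ converges almost surely. The range of the Gaussian process $x\mapsto\ip{g(x)}G$ and its mean are
\[
R=\sup_{v\in V}\ip vG,\qquad w=\E R.
\]
In infinite dimensions, the supremum is taken over the set $V_0$ of differences arising from a countable $\mathcal X_0\subset\mathcal X$ with $g(\mathcal X_0)$ dense in $g(\mathcal X)$. The number $w$ is the Gaussian width of $V$. For $\delta\in(0,1)$ define
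\begin{equation}\label{eq:tau}
\tau_\delta=\min_{u\ge0}\Big\{u+\frac{\E(R-u)_+}{\delta}\Big\}.
\end{equation}
This is the conditional value at risk of $R$. It equals the largest value of $\E[R\mid A]$ over events $A$ of probability $\delta$~\cite{RU}.

Let $Q$ be the standard normal tail function. We use three classical facts; the first two are in~\cite{LT,BLM}.
\begin{enumerate}[label=(F\arabic*)]
\item \emph{Concentration.} If $w<\infty$, then $\E e^{\lambda(R-w)}\le e^{\lambda^2\Delta^2/2}$ for all real $\lambda$. If $w=\infty$, then $R=\infty$ almost surely.
\item \emph{Isoperimetry.} If $\P(R>u)\le Q(z)$, then $\P(R>u+\Delta y)\le Q(z+y)$ for all $y\ge0$.
\item \emph{Pr\'ekopa's theorem}~\cite{Pre}. Integrating a log-concave function over some of its variables gives a log-concave function of the others.
\end{enumerate}
For the unit ball of $\R^m$, (F1) gives
\begin{equation}\label{eq:chi}
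\P\big(\|G\|>\sqrt m+\sqrt{2\log(1/\delta)}\big)\le\delta.
\end{equation}
The next lemma, proved in the Appendix, estimates $\tau_\delta$.

\begin{lemma}[Size of $\tau_\delta$]\label{lem:tau}
For every $\delta\in(0,1)$,
\[
\max\{w,\ \Delta Q^{-1}(\delta/2)\}\le\tau_\delta\le w+\Delta\sqrt{2\log(1/\delta)}.
\]
\end{lemma}

\subsection{CDF Estimation}\label{sec:cdf}

Let $x_1,\dots,x_n$ be i.i.d.\ in $\R^d$ with CDF $F$. We measure error in $L^2(\mu)$, where $\mu$ is a public probability measure on $\R^d$. Up to scaling, the setting of~\cite{TS} is the uniform measure on a cube. Take
\begin{equation}\label{eq:g}
g(x)(y)=\I(x\le y),
\end{equation}
with the coordinatewise order. Then the eCDF is $F_n=f(D)/n$, and $\Delta\le1$. Since $\E\|F_n-F\|^2\le1/(4n)$, the bounded differences inequality shows that, with probability at least $1-\delta$,
\begin{equation}\label{eq:emp}
\|F_n-F\|\le\zeta:=\frac{1+\sqrt{2\log(1/\delta)}}{2\sqrt n}.
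\end{equation}
Table~\ref{tab:not} collects the notation.

\begin{table}[h]
\caption{Notation}\label{tab:not}
\centering
\begin{tabular}{ll}
\hline
Symbol & Meaning\\
\hline
$V$, $\Delta$ & sensitivity set and $\ell_2$ sensitivity\\
$R$, $w$ & range of the Gaussian process and its mean\\
$\tau_\delta$ & mean of the top $\delta$ fraction of $R$\\
$G$, $Z$ & Gaussian noise and its purely private replacement\\
$\sigma$, $t=\sigma\epsilon$ & noise scale and normalized noise scale\\
$F$, $F_n$, $\tilde F_n$ & true CDF, eCDF and private estimate\\
$\Pi$ & orthogonal projection onto the function space\\
\hline
\end{tabular}
\end{table}

\section{Pure Privacy with Gaussian Noise}

Section~\ref{sec:upper} constructs the mechanism and Section~\ref{sec:lower} proves the converse. Section~\ref{sec:sharp} shows that the two bounds match.

\subsection{Construction of the Mechanism}\label{sec:upper}

Let $K\subset\R^m$ be compact, convex and symmetric. Let $\|v\|_K=\inf\{r\ge0:v\in rK\}$, which is a norm on the span of $K$, and let $h(z)=\max_{v\in K}\ip vz$. Write $\gamma$ for the standard Gaussian density. For $t>0$ define
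\begin{equation}\label{eq:env}
p(z)=\sup_{v\in\operatorname{span}K}\gamma(z-v)\,e^{-t\|v\|_K}.
\end{equation}
This is the smallest function above $\gamma$ whose logarithm is $t$-Lipschitz in $\|\cdot\|_K$. It equals $\gamma(z)$ whenever $h(z)\le t$. In one dimension, $-\log p$ is Huber's loss up to a constant. Algorithm~\ref{alg:env} uses $p$ as a noise density. The main point is that $p$ has little more mass than $\gamma$, whatever the dimension.

\begin{algorithm}[t]
\caption{Purified Gaussian Mechanism}\label{alg:env}
\begin{algorithmic}
\STATE \textbf{Input:} Dataset $D$, map $g:\mathcal X\to\R^m$, privacy parameter $\epsilon$, and a number $t\ge\tau_\delta$.
\STATE \textbf{Output:} A private estimate of $f(D)$.
\STATE \textbf{Do:}
\begin{enumerate}[label=\arabic*.]
\item Let $K$ be the closed convex hull of $V$.
\item Draw $Z$ with density proportional to $p$ in~\eqref{eq:env}.
\item Release $f(D)+\sigma Z$, where $\sigma=t/\epsilon$.
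\end{enumerate}
\STATE \textbf{End}
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Mass of the Envelope]\label{lem:mass}
Let $u\ge0$ and $a=\E(h(G)-u)_+$. If $t>u+a$, then
\[
\int p(z)\,dz\le\Big(1-\frac{a}{t-u}\Big)^{-1}.
\]
\end{lemma}
\begin{proof}
For $r\ge0$ put
\[
p_r(z)=\sup_{\|v\|_K\le r}\gamma(z-v)e^{-u\|v\|_K},\qquad W(r)=\int p_r(z)\,dz.
\]
The function $\gamma(z-v)e^{-u\|v\|_K}\I(\|v\|_K\le r)$ is jointly log-concave in $(z,v,r)$. Partial minimization preserves convexity, so $p_r(z)$ is log-concave in $(z,r)$. By (F3), $W$ is log-concave. Also $W(0)=1$.

We have $\gamma(z-v)\le\gamma(z)e^{\ip vz}$ and $\ip vz\le\|v\|_K\,h(z)$. Hence $\gamma(z)\le p_r(z)\le\gamma(z)e^{r(h(z)-u)_+}$, and
\[
1\le W(r)\le\E e^{r(h(G)-u)_+}<\infty.
\]
Because $\log W$ is concave and vanishes at zero, for $0<r'<r$ we get
\[
\frac{\log W(r)}r\le\frac{\log W(r')}{r'}\le\frac1{r'}\log\E e^{r'(h(G)-u)_+}.
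\]
The right side tends to $a$ as $r'\to0$. Thus $W(r)\le e^{ar}$.

Let $\lambda=t-u$. The identity
\[
e^{-\lambda\|v\|_K}=\int_0^\infty\lambda e^{-\lambda r}\,\I(\|v\|_K\le r)\,dr
\]
gives $p(z)\le\int_0^\infty\lambda e^{-\lambda r}p_r(z)\,dr$. Integrating over $z$,
\[
\int p(z)\,dz\le\int_0^\infty\lambda e^{-(\lambda-a)r}\,dr=\frac{\lambda}{\lambda-a}.\qedhere
\]
\end{proof}

\begin{theorem}[Upper Bound for $\delta^*$]\label{thm:upper}
Let $w<\infty$, $\epsilon>0$, $\delta\in(0,1)$ and $\sigma\ge\tau_\delta/\epsilon$. There is a noise vector $Z$, independent of the data, such that $f(D)+\sigma Z$ is $\epsilon$-DP for every $n$ and
\[
\P(Z\in A)\ge(1-\delta)\,\P(G\in A)
\]
for every measurable $A$. Hence $Z$ can be coupled with $G$ so that $\P(Z\ne G)\le\delta$, and $\delta^*(\sigma,\epsilon)\le\delta$. In finite dimensions, Algorithm~\ref{alg:env} produces such a $Z$.
\end{theorem}
\begin{proof}
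Suppose that the dimension is finite, and let $t=\sigma\epsilon$. For $v\in V$ we have $\|v\|_K\le1$. A change of variable in~\eqref{eq:env} and the triangle inequality give
\[
p(z-v/\sigma)=\sup_{v'}\gamma(z-v')e^{-t\|v'-v/\sigma\|_K}\le e^{\epsilon}p(z).
\]
This proves privacy.

Let $u$ attain the minimum in~\eqref{eq:tau}. Since $h(G)=R$, we have $a=\E(R-u)_+$ in Lemma~\ref{lem:mass}. This number is positive because $\Delta>0$. The assumption $t\ge\tau_\delta$ says that $t-u\ge a/\delta$. The lemma therefore gives $\int p\le1/(1-\delta)$. As $p\ge\gamma$, the density of $Z$ is at least $(1-\delta)\gamma$.

The infinite-dimensional case follows by a monotone limit, given in the Appendix.
\end{proof}

By Lemma~\ref{lem:tau}, the scale~\eqref{eq:intro} satisfies the hypothesis of the theorem.

\begin{remark}
In finite dimensions $Z$ is symmetric and log-concave, so the release is unbiased. The exceptional event does not spoil expected errors either. For $\delta\le1/4$ and any seminorm $\mathsf N$, we have $\P(\mathsf N(Z)\le8\,\E\mathsf N(G))\ge21/32$. Borell's lemma~\cite{Bor} then gives $\E\mathsf N(Z)^2\le C(\E\mathsf N(G))^2$ for an absolute constant $C$.
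\end{remark}

\subsection{Lower Bound for Arbitrary Mechanisms}\label{sec:lower}

We now give a test that separates the error of any pure mechanism from Gaussian noise. The test adds a small Gaussian probe to the error, finds the direction in $V$ best aligned with the sum, and measures the probe in that direction. Pure DP keeps the normalized measurement below roughly $t$. For Gaussian error it is roughly $R$.

\begin{theorem}[Lower Bound for $\delta^*$]\label{thm:lower}
Let $t=\sigma\epsilon\ge\Delta$ and $b\ge\max\{1,\epsilon\}$. Then
\[
\delta^*(\sigma,\epsilon)\ge\big(1-2e^{-3b^2/8}\big)\,\P\big(R>t+4b\,t^{1/3}\Delta^{2/3}\big).
\]
\end{theorem}
\begin{proof}
Set
\begin{gather*}
\ell=t^{1/3}\Delta^{2/3},\qquad\theta=\Delta/\ell,\qquad\beta=e^{-3b^2/8},\\
k=\lfloor\sigma b/\ell\rfloor,\qquad\kappa=k/\sigma.
\end{gather*}
We may assume $\beta<1/2$. Note that $\theta\le1$ and $\theta^2t=\ell$. Moreover $\sigma b/\ell=(b/\epsilon)(t/\ell)\ge1$, so $k\ge1$ and $b/2\le\kappa\ell\le b$.

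Fix a finite $\mathcal X_1\subset\mathcal X$ with $N\ge2$ points. Let $V_1$ be its set of differences $g(x)-g(x')$, and let $E$ be the span of $V_1$. Let $M$ be an $\epsilon$-DP mechanism on $\mathcal X^n$ that is within total variation $\delta$ of the Gaussian mechanism on every dataset. We replace $M$ and $f$ by their orthogonal projections onto $E$. In infinite dimensions, the projection of an output is taken to be zero if one of its defining series diverges. This is post-processing, and it turns the Gaussian mechanism into the Gaussian mechanism on $E$.

\emph{Step 1: averaging over datasets.} Let $c$ be uniform on the set of all histograms on $\mathcal X_1$ with total count $n$. Write $M(c)$ for the output of $M$ on a uniformly random ordering of the records in $c$. Put
\[
Z=\frac{M(c)-f(c)}{\sigma},\qquad J=\Big\{\min_{x\in\mathcal X_1}c_x\ge k\Big\}.
\]
For every $x$ and $0\le j\le n$,
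\[
\P(c_x=j)=\frac{\binom{n-j+N-2}{N-2}}{\binom{n+N-1}{N-1}}\le\frac{N-1}{n+N-1}\le\frac Nn.
\]
Hence $\P(J^c)\le kN^2/n$.

Let $v=g(x)-g(x')\in V_1$. For $c$ in $J$, let $c'$ be obtained by moving $k$ records from $x$ to $x'$. The map $c\mapsto c'$ is injective, and $f(c')=f(c)-kv$. By group privacy, for each such fixed $c$,
\begin{multline*}
\P\big(M(c)-f(c)+kv\in\sigma A\big)\\
\le e^{k\epsilon}\,\P\big(M(c')-f(c')\in\sigma A\big).
\end{multline*}
Averaging over $c$ and using $k\epsilon=\kappa t$, we obtain
\begin{equation}\label{eq:shift}
\P(J,\ Z+\kappa v\in A)\le e^{\kappa t}\,\P(Z\in A)
\end{equation}
for every $v\in V_1$ and every measurable $A\subset E$.

\emph{Step 2: the test under pure DP.} Let $G'$ be an independent standard Gaussian vector in $E$. For $y\in E$, let $v(y)$ maximize $\ip vy$ over $V_1$, with ties broken in a fixed order, and let $h(y)$ be the maximum. Define
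\begin{gather*}
Y=Z+\theta G',\qquad T=\ip{v(Y)}{G'}/\theta,\\
B=\{y:h(y)>(1+\theta^2)(t+2b\ell)\}.
\end{gather*}
The sets $B_v=\{y\in B:v(y)=v\}$ partition $B$. Applying~\eqref{eq:shift} conditionally on $G'$ gives
\[
\P(J,\ Y+\kappa v\in B_v)\le e^{\kappa t}\,\P(Y\in B_v).
\]
Now $Y+\kappa v=Z+\theta(G'+\kappa v/\theta)$. Absorbing the shift into the density of $G'$, the left side equals
\[
\E\Big[\I(J,\ Y\in B_v)\exp\Big(\frac{\kappa\ip v{G'}}\theta-\frac{\kappa^2\|v\|^2}{2\theta^2}\Big)\Big].
\]
Sum over $v\in V_1$ and use $\|v\|/\theta\le\ell$. This yields
\[
\E\big[\I(J,\ Y\in B)\,e^{\kappa T}\big]\le e^{\kappa t+\kappa^2\ell^2/2}\,\P(Y\in B).
\]
Since $b/2\le\kappa\ell\le b$, we have $-b\kappa\ell+\kappa^2\ell^2/2\le-3b^2/8$. Markov's inequality therefore gives
\begin{equation}\label{eq:dpside}
\P(J,\ Y\in B,\ T\ge t+b\ell)\le\beta\,\P(Y\in B).
\end{equation}

\emph{Step 3: the test under Gaussian noise.} Let $\P_0$ be the law of $(c,Z,G')$ when $Z$ is instead standard Gaussian and independent of $(c,G')$. By hypothesis, $\TV(\P,\P_0)\le\delta$. Under $\P_0$, the conditional law of $G'$ given $Y$ is
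\[
\mathcal N\Big(\frac{\theta Y}{1+\theta^2},\ \frac{\mathbf I}{1+\theta^2}\Big).
\]
So, given $Y$, the statistic $T$ is normal with mean $h(Y)/(1+\theta^2)$ and variance at most $\ell^2$. When $Y\in B$, the mean exceeds $t+2b\ell$. The conditional probability that $T<t+b\ell$ is then at most $e^{-b^2/2}\le\beta$. Thus
\begin{equation}\label{eq:gside}
\P_0(Y\in B,\ T\ge t+b\ell)\ge(1-\beta)\,\P_0(Y\in B).
\end{equation}

\emph{Step 4: comparison.} The random variable
\[
\Psi=\I(Y\in B)\big(\I(J,\ T\ge t+b\ell)-\beta\big)
\]
takes values in an interval of length one, so $\E_0\Psi-\E\Psi\le\delta$. By~\eqref{eq:dpside}, $\E\Psi\le0$. Together with~\eqref{eq:gside}, this gives
\begin{equation}\label{eq:finite}
\delta\ge(1-2\beta)\,\P_0(Y\in B)-\frac{kN^2}n.
\end{equation}
Under $\P_0$, $h(Y)$ has the law of $\sqrt{1+\theta^2}\,R_1$, where $R_1=\max_{v\in V_1}\ip vG$. Also
\[
\sqrt{1+\theta^2}\,(t+2b\ell)\le t+\frac\ell2+2\sqrt2\,b\ell\le t+4b\ell.
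\]
Hence $\P_0(Y\in B)\ge\P(R_1>t+4b\ell)$. Let $n\to\infty$ in~\eqref{eq:finite}, and then enlarge $\mathcal X_1$ so that $R_1$ increases to $R$.
\end{proof}

\begin{remark}
The converse concerns large datasets, and~\eqref{eq:finite} shows how large. The number $N$ of points needed to capture the range can be exponential in $(w/\Delta)^2$ or larger. Adding a fixed noise vector to $f(D)$ has the same privacy for every $n$, so for additive mechanisms the converse holds at every sample size.
\end{remark}

\subsection{The Optimal Calibration}\label{sec:sharp}

\begin{theorem}[Sharp Threshold]\label{thm:sharp}
The following hold for every linear statistic.
\begin{enumerate}[label=(\alph*)]
\item If $w<\infty$, $\epsilon\le1$ and $\delta\le1/4$, then
\[
\tau_\delta-11\,\tau_\delta^{1/3}\Delta^{2/3}\le\epsilon\,\sigma^*(\epsilon,\delta)\le\tau_\delta.
\]
In particular, $\epsilon\sigma^*/\tau_\delta\to1$ if $\delta\to0$ or $w/\Delta\to\infty$.
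\item Fix $\eta\in(0,1)$ and let $\epsilon\le1$. Along any sequence of statistics with finite $w$ and $w/\Delta\to\infty$,
\[
\delta^*\big((1+\eta)w/\epsilon,\epsilon\big)\to0,\quad
\delta^*\big((1-\eta)w/\epsilon,\epsilon\big)\to1.
\]
\item If $w=\infty$, then $\delta^*(\sigma,\epsilon)=1$ for all $\sigma,\epsilon>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The upper bound is Theorem~\ref{thm:upper}. For the lower bound, suppose $\delta^*(\sigma,\epsilon)\le\delta$ and put $t=\max\{\sigma\epsilon,\Delta\}$. By monotonicity, $\delta^*(t/\epsilon,\epsilon)\le\delta$. Apply Theorem~\ref{thm:lower} with $b=2$, noting that $1-2e^{-3/2}>1/2$. We get
\[
\P(R>u)\le2\delta,\qquad u=t+8t^{1/3}\Delta^{2/3}.
\]
Write $2\delta=Q(z)$, where $z\ge0$. For $y\ge0$ we have $Q(z+y)\le Q(z)e^{-y^2/2}$. So (F2) gives $\P(R>u+\Delta y)\le2\delta e^{-y^2/2}$. Integrating in $y$ and using~\eqref{eq:tau},
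\[
\tau_\delta\le u+\sqrt{2\pi}\,\Delta\le t+11\,t^{1/3}\Delta^{2/3}.
\]
If $t=\Delta$, then $\tau_\delta\le12\Delta$ and the asserted lower bound is negative. Otherwise $t=\sigma\epsilon$, and either $t\ge\tau_\delta$ or the last display gives $t\ge\tau_\delta-11\tau_\delta^{1/3}\Delta^{2/3}$. The limit follows because $\tau_\delta/\Delta\to\infty$ by Lemma~\ref{lem:tau}.

(b) By Theorem~\ref{thm:upper} and Lemma~\ref{lem:tau}, the first quantity is at most $\exp(-\eta^2w^2/(2\Delta^2))$. For the second, apply Theorem~\ref{thm:lower} with $t=(1-\eta)w$ and $b=(w/\Delta)^{1/3}$. Then $b\to\infty$ and $4bt^{1/3}\Delta^{2/3}=o(w)$, while $R/w\to1$ in probability by (F1).

(c) Here $R=\infty$ almost surely. Increase $\sigma$ until $\sigma\epsilon\ge\Delta$, and let $b\to\infty$ in Theorem~\ref{thm:lower}.
\end{proof}

\begin{remark}
Let $g$ be the feature map of a bounded kernel with a separable reproducing kernel Hilbert space. Then $f(D)/n$ is the kernel mean, and $f(D)+\sigma G$ is the Gaussian process mechanism of~\cite{HRW}. Theorem~\ref{thm:sharp} shows that this mechanism can be made pure, at some scale that works for all $n$, if and only if the Gaussian process whose covariance is the kernel has bounded sample paths.
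\end{remark}

\section{Projection onto Arbitrary Function Spaces}

We return to the setting of Section~\ref{sec:cdf}. Let $\mathcal F\subset L^2(\mu)$ be a subspace of dimension $m$, and let $\Pi$ be the orthogonal projection onto it. We identify $\mathcal F$ with $\R^m$ by an orthonormal basis.

\subsection{Privacy-preserving Projection}

Let $w_\mu$ be the Gaussian width associated with~\eqref{eq:g} in the whole space $L^2(\mu)$. The following estimates are standard consequences of Gaussian process theory; the Appendix has the proof.

\begin{lemma}[Width of the eCDF]\label{lem:width}
For every $\mathcal F$, the width associated with $\Pi g$ is at most $w_\mu$. For every $\mu$, we have $w_\mu\le\sqrt{8/\pi}$ if $d=1$, and $w_\mu\le C\sqrt d$ in general, with $C$ absolute. If $\mu$ is uniform on $[0,1]^d$, then $w_\mu\ge\sqrt{2d/(\pi e)}$.
\end{lemma}

\begin{theorem}[Error of the Private Projection]\label{thm:proj}
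Let $t=w_\mu+\sqrt{2\log(1/\delta)}$ and $\nu=t/(n\epsilon)$. Apply Algorithm~\ref{alg:env} to $\Pi g$ and divide by $n$. The output $\tilde F_n=\Pi F_n+\nu Z$ is $\epsilon$-DP, and $Z=G$ with probability at least $1-\delta$ under a suitable coupling. With probability at least $1-3\delta$,
\[
\|F-\tilde F_n\|\le\|F-\Pi F\|+\zeta+\nu\big(\sqrt m+\sqrt{2\log(1/\delta)}\big).
\]
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:tau} and~\ref{lem:width} give $t\ge\tau_\delta$ for the map $\Pi g$, so Theorem~\ref{thm:upper} applies. By the triangle inequality,
\[
\|F-\tilde F_n\|\le\underbrace{\|F-\Pi F\|}_{\text{approximation}}+\underbrace{\|F-F_n\|}_{\text{sampling}}+\underbrace{\nu\|Z\|}_{\text{privacy}}.
\]
Now use the coupling,~\eqref{eq:chi} and~\eqref{eq:emp}.
\end{proof}

\begin{remark}
The scale $\nu$ depends on neither $m$ nor the choice of functions. By comparison, the $\ell_1$ sensitivity bound for moments in~\cite{TS} is linear in the degree when $d=1$, and is a product of $d$ such factors in general. Theorem~\ref{thm:upper} even permits $\mathcal F=L^2(\mu)$. Thus pure DP can simulate the observation of the whole eCDF in Gaussian white noise. For uniform $\mu$, Theorem~\ref{thm:sharp}(a) and Lemmas~\ref{lem:tau} and~\ref{lem:width} show that the order $(\sqrt d+\sqrt{\log(1/\delta)})/(n\epsilon)$ is necessary for this, once $d$ or $1/\delta$ exceeds an absolute constant.
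\end{remark}

\begin{remark}
The release is additive, so it can be merged as in~\cite{TS}. Suppose that $S$ sites or batches hold $n$ records in total, and that each releases its own estimate once. The average of the estimates, weighted by sample size, is within total variation $S\delta$ of $\Pi F_n+\sqrt S\,tG/(n\epsilon)$.
\end{remark}

\subsection{An Exact Sampler}

Algorithm~\ref{alg:env} requires sampling from a log-concave density defined through $K$, which may be expensive. For CDFs there is an elementary alternative that increases the scale by a factor $O(\sqrt{\log 2d})$. It adds Gaussian noise and, with probability at most $\delta$, a few artificial records with Laplace weights. Its privacy rests on the following lemma, proved in the Appendix. Put $L(q)=3+\sqrt{2\log(1/q)}$.

\begin{lemma}[Effect of One Rare Weight]\label{lem:spike}
Let $e\in\R^m$ with $\|e\|\le1$. Let $\xi$ be standard Laplace with probability $q\in(0,1]$ and zero otherwise. Let $Z=G+\xi e+U$, where $G$, $\xi$ and the random vector $U$ are independent. Then, for all real $c$ and measurable $A$,
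\[
\P(Z+ce\in A)\le\exp\big(|c|L(q)\big)\,\P(Z\in A).
\]
\end{lemma}

Assume that the data lie in $[0,1)^d$ and that every marginal of $\mu$ is uniform on $[0,1]$. For $j\ge0$, let $\Gamma_j\subset[0,1)^d$ be the grid of spacing $1/(d4^j)$, and let $x^{(j)}$ denote $x$ rounded down to $\Gamma_j$. For $a\in\Gamma_j$ define
\[
e_{j,a}=\begin{cases}\frac12\,\Pi g(a),&j=0,\\[2pt]
2^{j-1}\,\Pi\big(g(a)-g(a^{(j-1)})\big),&j\ge1.\end{cases}
\]
Finally, set
\begin{equation}\label{eq:tsamp}
q_j=1-\exp\Big(-\frac{\delta\,2^{-j-1}}{|\Gamma_j|}\Big),\qquad t=\sum_{j\ge0}2^{2-j}L(q_j).
\end{equation}

\begin{algorithm}[t]
\caption{Exactly Sampled Private Projection}\label{alg:samp}
\begin{algorithmic}
\STATE \textbf{Input:} eCDF $F_n$, an orthonormal basis of $\mathcal F$, and parameters $\epsilon$, $\delta$.
\STATE \textbf{Output:} A private estimate $\tilde F_n\in\mathcal F$.
\STATE \textbf{Do:}
\begin{enumerate}[label=\arabic*.]
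\item Draw a Poisson$(\delta)$ number of independent pairs $(j,a)$, where $j$ has probability $2^{-j-1}$ and $a$ is uniform on $\Gamma_j$. Discard repetitions.
\item Set $Z=G+\sum\xi_{j,a}e_{j,a}$, with an independent standard Laplace weight $\xi_{j,a}$ for each pair drawn.
\item Release $\tilde F_n=\Pi F_n+\nu Z$, where $\nu=t/(n\epsilon)$ and $t$ is given by~\eqref{eq:tsamp}.
\end{enumerate}
\STATE \textbf{End}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sampler}
Algorithm~\ref{alg:samp} is $\epsilon$-DP. It satisfies $\P(Z\ne G)\le\delta$ and
\[
t=O\big(\sqrt{d\log 2d}+\sqrt{\log(1/\delta)}\big).
\]
Beyond the work of the Gaussian mechanism, it evaluates $\Pi g$ at no more than $2\delta$ points in expectation.
\end{theorem}
\begin{proof}
Since the marginals of $\mu$ are uniform, $\|g(x)-g(x')\|^2\le\sum_i|x_i-x'_i|$. It follows that $\|e_{j,a}\|\le1$. The grids are nested, so we also have the convergent telescoping series
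\[
\Pi g(x)=\sum_{j\ge0}2^{1-j}e_{j,x^{(j)}}.
\]
By Poisson splitting, the pairs $(j,a)$ are present independently, with probabilities $q_j$. Lemma~\ref{lem:spike} therefore applies to $Z$ in each direction $e_{j,a}$.

Replacing a record $x'$ by $x$ has the same effect as shifting $Z$ by
\[
\frac\epsilon t\sum_{j\ge0}2^{1-j}\big(e_{j,x^{(j)}}-e_{j,x'^{(j)}}\big).
\]
Apply the lemma one term at a time. A shift by any partial sum multiplies probabilities by at most
\[
\exp\Big(\frac\epsilon t\sum_{j\ge0}2^{2-j}L(q_j)\Big)=e^\epsilon.
\]
Since $Z$ has a density, its translates are continuous in total variation. The bound thus holds for the full sum.

No pair is drawn with probability $e^{-\delta}\ge1-\delta$, and the expected number of pairs is at most $\delta$. Lastly, $q_j\ge\delta\,2^{-j-2}(d4^j)^{-d}$, so
\[
L(q_j)=O\big(\sqrt{d\log2d}+\sqrt{dj}+\sqrt{\log(1/\delta)}\big).
\]
Summing with the weights $2^{2-j}$ bounds $t$.
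\end{proof}

\subsection{Effect of Post-processing}

It is shown in~\cite{TS} that enforcing the shape of a CDF cannot increase the error. In fact, it caps the privacy error at a level independent of $m$. Let $\mathcal C$ be the closed convex hull of $\{\Pi g(x):x\in\R^d\}$, which is the closure of the set of projected CDFs. The argument below is that of the projection mechanism~\cite{NTZ}. It recovers, by post-processing alone, the rate for which~\cite{Nik} uses a separate mechanism.

\begin{proposition}
In Theorem~\ref{thm:proj}, let $\bar F_n$ be the point of $\mathcal C$ nearest to $\tilde F_n$. With probability at least $1-2\delta$,
\[
\|\bar F_n-\Pi F_n\|\le t/\sqrt{n\epsilon}.
\]
\end{proposition}
\begin{proof}
Because $\Pi F_n\in\mathcal C$, we have $\ip{\tilde F_n-\bar F_n}{\Pi F_n-\bar F_n}\le0$. Because $\mathcal C-\mathcal C=K$, this gives
\[
\|\bar F_n-\Pi F_n\|^2\le\nu\ip Z{\bar F_n-\Pi F_n}\le\nu h(Z).
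\]
By (F1) and the coupling, $Z=G$ and $h(G)\le t$ with probability at least $1-2\delta$.
\end{proof}

\section{Sparse Approximation over Arbitrary Dictionaries}

Let $\phi_1,\dots,\phi_m$ be any functions of unit norm in $L^2(\mu)$. They may be correlated or linearly dependent. Let $\mathcal F$ be their span, and release $\tilde F_n=\Pi F_n+\nu Z$ once, by Theorem~\ref{thm:proj} or Theorem~\ref{thm:sampler}. Selecting atoms is then post-processing and uses no further budget.

For $1\le s\le m$ we consider two estimators. The first, $\tilde F^{\mathrm{LS}}$, is a combination of at most $s$ atoms nearest to $\tilde F_n$. The second, $\tilde F^{\mathrm{OMP}}$, results from $s$ steps of orthogonal matching pursuit on $\tilde F_n$. Each step adds the atom with the largest absolute inner product with the residual, and then projects $\tilde F_n$ onto the span of the selected atoms. Barron, Cohen, Dahmen and DeVore~\cite[Theorem~2.3]{BCDD} proved that, for any input $\tilde F_n$ and every $H=\sum_ic_i\phi_i$,
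\begin{equation}\label{eq:omp}
\|\tilde F_n-\tilde F^{\mathrm{OMP}}\|^2\le\|\tilde F_n-H\|^2+\frac{4\|c\|_1^2}{s}.
\end{equation}
Since the noise is Gaussian with high probability, the usual analysis of least squares now applies under pure DP.

\begin{theorem}[Oracle Inequalities]\label{thm:dict}
Fix $H=\sum_ic_i\phi_i$, which may depend on $F$, and let
\[
\chi=\sqrt{s+1}+\sqrt{2s\log(em/s)+2\log(1/\delta)}.
\]
With probability at least $1-3\delta$,
\[
\|F-\tilde F^{\mathrm{OMP}}\|\le\|F-H\|+\frac{2\|c\|_1}{\sqrt s}+2\zeta+2\nu\chi.
\]
If $c$ has at most $s$ nonzero entries, then on the same event
\[
\|F-\tilde F^{\mathrm{LS}}\|\le\|F-H\|+2\zeta+2\nu\chi.
\]
\end{theorem}
\begin{proof}
There are at most $(em/s)^s$ subspaces spanned by $H$ and $s$ atoms, each of dimension at most $s+1$. By~\eqref{eq:chi} and a union bound, with probability at least $1-\delta$ the projection of $G$ onto each of them has norm at most $\chi$. We work on the event that this holds, that $Z=G$, and that~\eqref{eq:emp} holds.

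Let $\hat F$ be either estimator. Then
\[
\|\tilde F_n-\hat F\|^2\le\|\tilde F_n-H\|^2+\rho^2,
\]
where $\rho=2\|c\|_1/\sqrt s$ for matching pursuit, by~\eqref{eq:omp}, and $\rho=0$ for least squares. Substitute $\tilde F_n=\Pi F_n+\nu G$, expand, and add $\|F_n-\Pi F_n\|^2$ to both sides. With $\alpha_1=\|F_n-\hat F\|$ and $\alpha_0=\|F_n-H\|$, we get
\begin{align*}
\alpha_1^2&\le\alpha_0^2+\rho^2+2\nu\ip G{\hat F-H}\\
&\le\alpha_0^2+\rho^2+2\nu\chi(\alpha_1+\alpha_0).
\end{align*}
Thus $(\alpha_1-\nu\chi)^2\le(\alpha_0+\nu\chi)^2+\rho^2$, which implies $\alpha_1\le\alpha_0+\rho+2\nu\chi$. Replacing $F_n$ by $F$ on both sides costs at most $2\zeta$.
\end{proof}

\begin{remark}
With Algorithm~\ref{alg:env} and fixed $\delta$, the privacy term is
\[
O\Big(\frac{\sqrt{d\,s\log(em/s)}}{n\epsilon}\Big).
\]
The bound for matching pursuit in~\cite{TS} assumes $d=1$ and orthonormal atoms, and contains a term $\sqrt2\sum_i|c_i|$ that does not vanish as $n$ grows. We do not claim that Theorem~\ref{thm:dict} is minimax optimal for each dictionary. For small $d$ and large $s$, correlated noise such as that of tree mechanisms is better than white noise. Theorems~\ref{thm:upper}--\ref{thm:sharp} cover any nonsingular Gaussian covariance through a change of inner product.
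\end{remark}

\section{Future Directions}

The noise scale at which the Gaussian mechanism becomes purely private, up to a small change in total variation, is set by the upper tail of the range of one Gaussian process. For CDFs this range is bounded independently of the function space. Several questions remain. We do not know whether the term $\tau_\delta^{1/3}\Delta^{2/3}$ in Theorem~\ref{thm:sharp} can be replaced by $O(\Delta)$. For non-additive mechanisms our converse needs large $n$, and the threshold may be lower on small datasets. An efficient exact sampler at the optimal scale $\tau_\delta/\epsilon$ would also be useful, since the constants of Algorithm~\ref{alg:samp} are not optimized. Finally, our results are theoretical, and an empirical comparison with the methods of~\cite{TS} remains to be made.

\appendices
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:tau}]
The mean of the top $\delta$ fraction of $R$ is at least $\E R$ and at least the $(1-\delta)$-quantile of $R$. Since $V$ is symmetric, $R\ge|\ip vG|$ almost surely for each $v\in V$. The quantile is therefore at least $\|v\|Q^{-1}(\delta/2)$, which proves the lower bound.

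For the upper bound, assume $w<\infty$, and let $\P(A)=\delta$ and $\lambda>0$. Jensen's inequality and (F1) give
\[
e^{\lambda(\E[R\mid A]-w)}\le\frac{\E e^{\lambda(R-w)}}\delta\le\frac{e^{\lambda^2\Delta^2/2}}\delta.
\]
Take logarithms and choose $\lambda=\sqrt{2\log(1/\delta)}/\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper} in infinite dimensions]
Let $t=\sigma\epsilon$ and enumerate $V_0=\{v_1,v_2,\dots\}$. Let $K_j$ be the convex hull of $\pm v_1,\dots,\pm v_j$, and let $E_j$ be its span. The sequences $z\in\R^{\mathbb N}$ for which all the series $\ip{v_i}z$ converge form a linear subspace. It contains $\ell^2$ and has full Gaussian measure. On this subspace define
\[
\Lambda_j(z)=\sup_{v\in E_j}\exp\Big(\ip vz-\frac{\|v\|^2}2-t\|v\|_{K_j}\Big).
\]
Then $1\le\Lambda_1\le\Lambda_2\le\cdots$. The function $\Lambda_j$ is the ratio $p/\gamma$ for the body $K_j$ in the finite-dimensional space $E_j$. Since $\max_{v\in K_j}\ip vG\le R$, Lemma~\ref{lem:mass}, applied with the minimizer $u$ of~\eqref{eq:tau}, gives $\E\Lambda_j(G)\le1/(1-\delta)$. By monotone convergence, the limit $\Lambda$ satisfies the same bound. Let $Z$ have density $\Lambda/\E\Lambda(G)$ with respect to the law of $G$. This density is at least $1-\delta$.

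Let $v\in V_0$ and $y=v/\sigma$. By the Cameron--Martin formula, $Z+y$ has density
\[
\Lambda(z-y)\,e^{\ip yz-\|y\|^2/2}\big/\E\Lambda(G).
\]
For large $j$ we have $\|y\|_{K_j}\le1/\sigma$, and so
\begin{align*}
&\Lambda_j(z-y)\,e^{\ip yz-\|y\|^2/2}\\
&\quad=\sup_{v'\in E_j}\exp\Big(\ip{v'+y}z-\frac{\|v'+y\|^2}2-t\|v'\|_{K_j}\Big)\\
&\quad\le e^\epsilon\Lambda_j(z).
\end{align*}
Letting $j\to\infty$ gives $\P(Z+v/\sigma\in A)\le e^\epsilon\,\P(Z\in A)$ for $v\in V_0$.

Any $v\in V$ is a limit in norm, and hence coordinatewise, of elements of $V_0$. The inequality passes to this limit for open sets $A\subset\R^{\mathbb N}$ by Fatou's lemma. It extends to Borel sets by outer regularity.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:width}]
We have $\ip{\Pi v}G=\E[\ip vG\mid\Pi G]$. By Jensen's inequality, projection cannot increase the width.

For $d=1$, the process $\ip{g(x)}G$ has covariance $\min\{\mu([x,\infty)),\mu([x',\infty))\}$. It is thus a Brownian motion observed at times in $[0,1]$. The expected maximum of Brownian motion on $[0,1]$ is $\sqrt{2/\pi}$, so the expected range is at most $\sqrt{8/\pi}$.

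For general $d$, the orthants $\{y:y\ge x\}$ have VC dimension $d$. By Haussler's theorem~\cite{Hau}, their indicators can be covered by $e(d+1)(2e/\eta^2)^d$ balls of radius $\eta\le1$ in $L^2(\mu)$. Dudley's entropy bound~\cite{LT} then gives
\[
w_\mu\le C'\int_0^1\sqrt{\log\big(e(d+1)(2e/\eta^2)^d\big)}\,d\eta\le C\sqrt d.
\]

Finally, let $\mu$ be uniform on $[0,1]^d$. The sets
\[
A_i=\{y\in[0,1]^d:y_i<1/d,\ y_j\ge1/d\text{ for all }j\ne i\}
\]
are disjoint, and each has measure at least $1/(ed)$. For $x\in\{0,1/d\}^d$, the function $g(x)$ equals $\I(x_i=0)$ on $A_i$. Project onto the normalized indicators of the $A_i$. The image of $V$ contains every vector with coordinates $\pm\sqrt{\mu(A_i)}$. Therefore
\[
w_\mu\ge\sum_{i=1}^d\sqrt{\mu(A_i)}\;\E|G_i|\ge\sqrt{\frac{2d}{\pi e}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spike}]
Since $\|e\|\le1$, we can write $G=G_0e+G''$, where $G_0$ is standard normal and $G''\sim\mathcal N(0,\mathbf I-ee^\top)$ is independent of it. Condition on $G''+U$. It then suffices to show that the density of $G_0+\xi$ has an $L$-Lipschitz logarithm, where $L=L(q)$.

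This density is $\psi=(1-q)\gamma+q\psi_1$, where $\gamma$ is the univariate normal density and $\psi_1(z)=\frac12\E\exp(-|z-G_0|)$. We have $|\psi_1'|\le\psi_1$, so
\[
|\psi'(z)|\le(1-q)|z|\gamma(z)+q\psi_1(z).
\]
For $|z|\le L$, the right side is at most $L\psi(z)$.

Now let $|z|>L$. Jensen's inequality gives
\[
\psi_1(z)\ge\tfrac12\exp\big(-|z|-\sqrt{2/\pi}\big)\ge\tfrac15\exp(-|z|).
\]
Consequently,
\[
\frac{|z|\gamma(z)}{\psi_1(z)}\le2|z|\exp\Big(\frac12-\frac{(|z|-1)^2}2\Big).
\]
The right side decreases in $|z|$ for $|z|\ge2$, and $(L-1)^2\ge4+2\log(1/q)$. It is therefore at most $2\exp(-3/2)Lq\le Lq/2$. We conclude that
\[
|\psi'(z)|\le(L/2+1)\,q\psi_1(z)\le L\psi(z).\qedhere
\]
\end{proof}

\end{document}
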